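# Linear Rates Independent of the Number of Components for Subgradient Algorithms with Dynamic Step Sizes on Randomly Perturbed Lagrangian Duals

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Lagrangian dual of a linear program in which $m$ blocks share $n$ resources, the assignment problem being the model case. In the worst case, the subgradient algorithm needs exponentially many iterations on such duals, whatever nonnegative step sizes it uses. We show that randomly perturbing the costs and the capacities per block removes this behavior, although the constraint matrix is arbitrary and left unchanged. Assume that the data are bounded and that the blocks are integral polytopes whose descriptions have size at most $d$. With probability at least $1-\eta$, either the program is infeasible, or Polyak's dynamic step size, adapted to the sign constraints, converges linearly from every initial point. The number of iterations per digit is polynomial in $n$, $d$, $1/\eta$ and the inverse perturbation sizes, and does not depend on $m$. A target level rule attains the same bound, up to a logarithmic factor, without the optimal value. If block solves also report the gap to the second best vertex, a randomized incremental algorithm needs only $(1+\theta)m$ solves, for any fixed $\theta>0$, plus a number independent of $m$. For arbitrary 0–1 blocks, the rate of Polyak's rule persists down to an absolute error $O((\log m)^2/m)$, the other parameters being fixed. Examples show that neither perturbation can be dropped.

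**Keywords** Separable convex optimization; Dynamic step size; Incremental subgradient algorithm; Lagrangian relaxation; Smoothed analysis

## 1 Introduction

This paper concerns the separable convex problem

$$\min_{x\in X} f(x):=\sum_{i=1}^m f_i(x),\qquad f_i(x):=\frac1m\langle b,x\rangle-\min_{y\in Y_i}\langle c_i+A_i^Tx,y\rangle, \tag{1.1}$$

where $X:=\mathbb R^n_+$ and each block $Y_i$ is a nonempty polytope. Up to sign, (1.1) is the Lagrangian dual of the linear program

$$\min\ \sum_{i=1}^m\langle c_i,y_i\rangle\quad\text{s.t.}\quad \sum_{i=1}^m A_iy_i\le b,\quad y_i\in Y_i\quad(i=1,\dots,m). \tag{1.2}$$

The traditional way to solve it is the subgradient algorithm

$$x^{k+1}:=P_X(x^k-\alpha_kg^k),\qquad g^k\in\partial f(x^k), \tag{1.3}$$

with a dynamic step size that aims at a target level $f_{lev}$; see Polyak [2], Held, Wolfe and Crowder [3], and Goffin and Kiwiel [4]. Nedić and Bertsekas [5] carried this rule over to the incremental algorithm, which treats one $f_i$ at a time, in the form

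$$\alpha_k=\gamma_k\frac{f(x^k)-f_{lev}}{C^2},\qquad 0<\gamma_k<2. \tag{1.4}$$

Here $C$ is the sum of bounds on the subgradients of the $f_i$. Yang and Wang [1] gave two new ways of updating the level and proved that the record values converge. They also observed fast convergence on random assignment problems with $m=800$ and $n=4$, but proved no rate. Their work raises the question that we answer here: are dynamic step sizes provably fast on typical large separable problems?

For polyhedral $f$, linear convergence is classical [2, 6, 7]. The number of iterations per digit is of order $(G/s)^2$, where $G$ is a Lipschitz constant and $s$ is a modulus of sharpness. No better bound follows from these two constants alone [8]. Recent level methods [9, 10] reduce what has to be known in advance, but they do not bound the constants themselves.

There are two difficulties. First, $s$ can be exponentially small in the size of the input. Second, even for generic data at most $n$ components have a kink at the solution. At an interior solution $s$ therefore stays bounded, while $G$ is typically of order $m$, and the classical estimate is no better than $m^2$.

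We work in the smoothed setting of Spielman and Teng [11]. The costs $c_i$ and the capacities per block $b/m$ are perturbed by random amounts of sizes $\sigma_c$ and $\sigma_b$. The matrices $A_i$ and the blocks $Y_i$ are not perturbed. Suppose that the data are scaled and the blocks are integral with descriptions of size $d$ (Assumptions 3.1 and 3.2), and put

$$\kappa:=\frac{2^{21}n^3d}{\sigma_c\sigma_b^2\eta^3}.$$

With probability at least $1-\eta$, either (1.2) is infeasible or an error of at most $\varepsilon m$ is reached from the origin with the following effort.

- With the optimal value known, $O(\kappa^2\log(\kappa/\varepsilon))$ iterations suffice (Theorem 3.2).
- With the optimal value unknown, $O(\kappa^2\log\kappa\,\log(2/\varepsilon))$ iterations suffice (Theorem 3.3).
- A randomized incremental algorithm that also sees second best vertices succeeds with probability $1-\eta$ after $(1+\theta)m$ block solves, plus a number independent of $m$ (Theorem 3.4).

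Theorem 3.5 treats arbitrary 0–1 blocks, down to an error of order $(\log m)^2/m$.

The closest results for first-order methods that we know concern the perceptron algorithm [12], gradient methods for matrix games [13], and the restarted primal-dual hybrid gradient method [14]. In each of them the matrix is random or randomly perturbed, and the bound grows polynomially with both of its dimensions. Our bounds keep the sparsity and combinatorial structure of the matrix and do not grow with $m$. Perturbations that keep the matrix have been used for the simplex method in [15, 16].

Several ingredients have precedents. Lemma 3.2 is a quantitative form of the principle that a generic linear perturbation creates quadratic growth; see, e.g., [17]. Lemma 3.3 is in the spirit of the isolation arguments of Beier and Vöcking [18] and the probabilistic analysis of Dyer and Frieze [19]. Together they bound a constrained analogue of Goffin's condition number [6] at all scales at once. The level step (3.1) is known [20, 21]. Algorithm 3.3 combines restarts [7] with the elimination of settled components used by Portnoy and Koenker [22].

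Section 2 collects notation and standard facts. Section 3 presents the algorithms and their analysis. Section 4 treats the assignment problem, shows that (1.4) lacks the same property, and gives two counterexamples. Section 5 concludes.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of the absolute values of the entries of a vector or matrix, and $B(x,r)$ for a closed ball. The optimal value of (1.1) is $f^*$.

The *price* of $y\in Y_i$ at $x\in\mathbb R^n$ is $\langle c_i+A_i^Tx,y\rangle$. Let $F_i(x)$ be the face of $Y_i$ on which the price is least. Then

$$\partial f(x)=b-\sum_{i=1}^mA_iF_i(x). \tag{2.1}$$

To *solve* block $i$ at $x$ is to compute a vertex $y_i(x)$ of $F_i(x)$, chosen by a fixed rule. The *margin* $\mu_i(x)$ is the difference between the prices of the second best and the best vertex. It is $0$ in case of a tie, and $+\infty$ if $Y_i$ is a single point.

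**Proposition 2.1.** *Suppose that $\|A_iy\|\le1$ on $Y_i$. Then $\mu_i(x')\ge\mu_i(x)-2\|x-x'\|$ for all $x,x'$. If $\mu_i(x)>2r$, then $F_i(x')=\{y_i(x)\}$ for all $x'\in B(x,r)$.*

Indeed, the difference between the prices of two vertices is a $2$-Lipschitz function of $x$.

Let $v(\beta)$ be $1/m$ times the optimal value of (1.2) with $b=m\beta$, and let $v(\beta)=+\infty$ if that program is infeasible. The next statement is linear programming duality.

**Proposition 2.2.** *The function $v$ is polyhedral, convex and nonincreasing in each variable. Suppose that (1.2) is feasible and $\beta=b/m$. Then (1.1) has a solution, $f^*=-mv(\beta)$, and*

$$\frac{f(x)-f^*}{m}\ge v(\beta)-v(\beta+u)-\langle u,x\rangle\qquad\forall x\in X,\ u\in\mathbb R^n. \tag{2.2}$$

*If $x^*$ solves (1.1) and $(y_i)$ solves (1.2), then $y_i\in F_i(x^*)$ for each $i$.*

We also use three classical inequalities: the projection inequality, the Hardy–Littlewood maximal inequality and Azuma's inequality.

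**Proposition 2.3.** (i) *If $Q$ is closed and convex and $x^+=P_Q(x-\alpha g)$, then*

$$\|x^+-z\|^2\le\|x-z\|^2-\|x^+-x\|^2-2\alpha\langle g,x^+-z\rangle\qquad\forall z\in Q.$$

(ii) *Let $\nu$ be a finite Borel measure on $\mathbb R$ and $\lambda>0$. The set of $t$ such that $\nu([t-s,t+s])>2s\lambda$ for some $s>0$ has Lebesgue measure at most $3\nu(\mathbb R)/\lambda$.*

(iii) *A sum of $T$ martingale differences, each bounded by $a$ in absolute value, exceeds $a\sqrt{2T\lambda}$ with probability at most $e^{-\lambda}$.*

## 3 Algorithms with dynamic step sizes and their convergence rates

Let $x\in X$, $g\in\partial f(x)$ and $f_{lev}<f(x)$. The *level step* from $x$ leads to $x^+:=P_X(x-\alpha g)$, where $\alpha$ is the smallest positive solution of

$$f(x)+\langle g,P_X(x-\alpha g)-x\rangle=f_{lev}. \tag{3.1}$$

This is a piecewise linear equation in one unknown with at most $n$ breakpoints. When the projection is inactive, its solution is Polyak's step size $(f(x)-f_{lev})/\|g\|^2$. Any subgradient may be used.

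**Algorithm 3.1.** *(known optimal value)*

**Step 0** Choose $x^0\in X$ and set $k=0$.

**Step 1** If $f(x^k)=f^*$, set $x^{k+1}=x^k$. Otherwise obtain $x^{k+1}$ by a level step from $x^k$ with $f_{lev}=f^*$.

**Step 2** Increase $k$ by one and return to Step 1.

The second algorithm takes the accuracy as its only parameter. In it, $x_{rec}$ denotes the best point evaluated so far and $f_{rec}:=f(x_{rec})$.

**Algorithm 3.2.** *(unknown optimal value)*

**Step 0** Choose $\varepsilon\in(0,1)$. Set $L=\lceil\log_{4/3}(2/\varepsilon)\rceil$, $T=1$ and $x_{rec}=0$.

**Step 1** Set $l=0$ and $\delta_0=2m$.

**Step 2** Fix $f_{lev}=f_{rec}-\delta_l/2$. Starting from $x_{rec}$, take level steps until a point with $f\le f_{lev}+\delta_l/4$ is reached, or (3.1) has no solution, or $T$ steps have been taken.

**Step 3** Set $\delta_{l+1}=\frac34\delta_l$ and increase $l$ by one. If $l<L$, return to Step 2. Otherwise double $T$ and return to Step 1.

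The third algorithm is incremental. It keeps a set $I$ of unsettled blocks and the capacity $w$ left over by the other blocks. It requires that a block solve also return the margin.

**Algorithm 3.3.** *(randomized incremental algorithm)*

**Step 0** Choose $R_0,\bar R>0$ and a positive integer $T$. Set $l=0$, $z^0=0$, $I=\{1,\dots,m\}$ and $w=b$.

**Step 1** If $R_l\le\bar R$, solve every block $i\in I$ at $z^l$, and whenever $\mu_i(z^l)>4R_l$, remove $i$ from $I$ and subtract $A_iy_i(z^l)$ from $w$.

**Step 2** Set $M=\max\{1,|I|\}$, $\alpha=R_l/(2M\sqrt T)$, $X_l=X\cap B(z^l,R_l)$ and $\varphi_0=z^l$. For $t=0,\dots,T-1$, draw $i$ uniformly from $I$ and set

$$\hat g_t=w-|I|\,A_iy_i(\varphi_t),\qquad \varphi_{t+1}=P_{X_l}(\varphi_t-\alpha\hat g_t).$$

If $I$ is empty, use $\hat g_t=w$.

**Step 3** Set $z^{l+1}=\frac1T\sum_{t=1}^T\varphi_t$ and $R_{l+1}=R_l/2$. Increase $l$ by one and return to Step 1.

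We now describe the instances. Fix $\sigma_b,\sigma_c\in(0,1]$ and $d\ge1$.

**Assumption 3.1.** *(scaling and perturbation) The $A_i$ and $Y_i$ are deterministic. Almost surely, $\|A_iy\|\le1$ and $|\langle c_i,y\rangle|\le1$ for all $i$ and all $y\in Y_i$. The entries of $c=(c_1,\dots,c_m)$ and of $\beta=b/m$ are independent. Each entry of $\beta$ has a density bounded by $1/\sigma_b$. Each entry of $c$ has a density whose total variation on $\mathbb R$ is at most $2/\sigma_c$.*

For example, the entries may be uniform on arbitrary intervals of lengths $\sigma_b$ and $\sigma_c$, subject to the scaling. The cost densities are automatically bounded by $1/\sigma_c$.

**Assumption 3.2.** *(blocks) Each $Y_i$ has integer vertices. It is defined by linear equations and by inequalities $\langle u,y\rangle\le h$, $(u,h)\in\mathcal U_i$, with integer $u$ and $h$. Moreover, $\sum_{(u,h)\in\mathcal U_i}\|u\|_1\le d$ and $\|A_i\|_1\le d$.*

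This covers simplices, boxes, and network flow and bipartite matching polytopes. Taking $Y_i=[0,1]$ and $d=\max\{2,\sqrt n\}$, it covers every linear program $\min\{\langle c,y\rangle:Ay\le b,\ 0\le y\le1\}$ whose columns have norm at most one.

Given $\eta\in(0,1)$, we set

$$D:=\frac{128n}{\sigma_b\eta},\qquad \tau:=\frac{\sigma_c\eta}{64md},\qquad \kappa:=\frac{2nD^2}{m\tau}=\frac{2^{21}n^3d}{\sigma_c\sigma_b^2\eta^3},\qquad W(r):=\min\Big\{m,\ n+\frac r\tau\Big\}.$$

Then $\tau<D\le\kappa$. The function $W$ is nondecreasing and at least $1$, and $W(r)/r$ is nonincreasing. If $b$ itself is perturbed only by amounts of size $\sigma$, one takes $\sigma_b=\sigma/m$. The bounds below then depend on $m$, but remain polynomial.

### 3.1 Conditioning of the perturbed dual

We show that the random capacities force $f$ to grow, and that the random costs limit the variation of its subgradients. The two estimates match at every scale. All events considered below are built from semialgebraic sets and are therefore measurable.

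Let $\psi:[a,\infty)\to[-1,1]$ be convex, nonincreasing and piecewise linear, and let $\rho>0$. We call $t$ *$\rho$-regular* if $t\ge a+\rho$, $\psi$ is differentiable at $t$, and

$$\psi(t+s)\le\psi(t)+s\psi'(t)+s^2/\rho^2\qquad\forall |s|\le\rho. \tag{3.2}$$

**Lemma 3.1.** *The points of $[a,\infty)$ that are not $\rho$-regular form a set of measure at most $14\rho$.*

*Proof.* Let $\nu$ be the measure that assigns to each breakpoint in $(a+\rho,\infty)$ the jump of $\psi'$ there. By monotonicity and convexity,

$$\nu(\mathbb R)\le-\psi'_+(a+\rho)\le\frac{\psi(a)-\psi(a+\rho)}{\rho}\le\frac2\rho.$$

By Proposition 2.3(ii) with $\lambda=1/(2\rho^2)$, every $t$ outside a set of measure at most $12\rho$ satisfies $\nu([t-s,t+s])\le s/\rho^2$ for all $s>0$. If also $t>a+2\rho$, then $t$ is not a breakpoint, and for $0<s\le\rho$ all slopes of $\psi$ on $[t-s,t+s]$ are within $s/\rho^2$ of $\psi'(t)$. Integration gives (3.2). □

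**Lemma 3.2.** *Let Assumption 3.1 hold. With probability at least $1-\eta/2$, either (1.2) is infeasible, or (1.1) has a unique solution $x^*$, $\|x^*\|\le D$, and*

$$f(x)-f^*\ge m\min\Big\{\frac{\|x-x^*\|^2}{D^2},\frac{\|x-x^*\|}{D}\Big\}\qquad\forall x\in X. \tag{3.3}$$

*Proof.* Let $\mathcal F$ be the event that (1.2) is feasible. Fix $c$ and all entries of $\beta$ except $\beta_j$. As a function of its $j$th variable, $v$ is either identically $+\infty$ or, on its domain, a function of the kind considered in Lemma 3.1.

On $\mathcal F$, let $\rho_j$ be the largest $\rho$ for which $\beta_j$ is $\rho$-regular, with $\rho_j=0$ if there is none. A largest one exists by continuity, and regularity is inherited by smaller $\rho$. Lemma 3.1 gives $\mathbb P(\mathcal F,\ \rho_j<\rho)\le14\rho/\sigma_b$. With $H:=D/2$, it follows that

$$\mathbb E\big[\mathbf 1_{\mathcal F}\min\{\rho_j^{-2},H^2\}\big]\le\int_0^{H^2}\frac{14}{\sigma_b\sqrt\lambda}\,d\lambda=\frac{28H}{\sigma_b}.$$

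If $\sum_j\rho_j^{-2}\ge H^2$, then also $\sum_j\min\{\rho_j^{-2},H^2\}\ge H^2$. Markov's inequality yields

$$\mathbb P\Big(\mathcal F,\ \sum_j\rho_j^{-2}\ge H^2\Big)\le\frac{28n}{\sigma_bH}\le\frac\eta2.$$

Suppose now that $\mathcal F$ holds and $\sum_j\rho_j^{-2}<H^2$. Define $x_j^*:=-\partial v(\beta)/\partial\beta_j$. Since $v(\beta-\rho_je_j)\le1$ and $v(\beta)\ge-1$, convexity gives $0\le x_j^*\le2/\rho_j$. Hence $\|x^*\|\le D$.

Let $x\in X$ and $\Delta:=(f(x)-f^*)/m$. By (2.2) with $u=\pm se_j$ and by (3.2),

$$|x_j-x_j^*|\le\frac\Delta s+\frac s{\rho_j^2}\qquad\forall s\in(0,\rho_j].$$

Take $s=\rho_j\min\{1,\sqrt\Delta\}$, or let $s\to0$ if $\Delta=0$. This gives $|x_j-x_j^*|\le2\rho_j^{-1}\max\{\sqrt\Delta,\Delta\}$, and so $\|x-x^*\|\le D\max\{\sqrt\Delta,\Delta\}$. That is (3.3). Problem (1.1) has a solution by Proposition 2.2, and (3.3) forces every solution to equal $x^*$. □

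When (1.1) has a unique solution $x^*$, the *reduced cost* $\pi_i(y)$ of a vertex $y$ of $Y_i$ is its price at $x^*$ minus the least price in that block. Let $Z(s)$ be the number of blocks that have a vertex with $0<\pi_i(y)\le s$. The difficulty in bounding $Z$ is that $x^*$ depends on all the costs. We deal with it by translating the costs in directions that leave $x^*$ fixed.

**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold. Outside an event of probability at most $\eta/2$, if (1.1) has a unique solution $x^*$, then:*

(a) *at most $n$ blocks satisfy $\mu_i(x^*)=0$;*

(b) *$Z(2r)<r/\tau$ for all $r>0$;*

(c) *no coordinate of $x^*$ lies in $(0,\tau]$.*

*Proof.* Fix $b$. Let $\Omega$ be the set of all cost vectors, scaled or not, for which (1.1) has a unique solution $x^*(c)$. Let $q_i$ be the density of $c_i$ and $q$ that of $c$. A univariate density and its translate by $t$ are at $L^1$ distance at most $|t|$ times the total variation of the density. Translating one coordinate at a time, we get

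$$\|q_i-q_i(\cdot-u)\|_{L^1}\le2\|u\|_1/\sigma_c, \tag{3.4}$$

and the same holds for $q$.

(a) Fix $n+1$ blocks and two distinct vertices $y_i,y_i'$ in each. If all these pairs are tied at some $x$, the vector $(\langle c_i,y_i-y_i'\rangle)_i\in\mathbb R^{n+1}$ lies in the range of the linear map $x\mapsto(\langle x,A_i(y_i'-y_i)\rangle)_i$. The vector has a density and the range has dimension at most $n$, so this has probability zero. There are finitely many choices of blocks and vertices.

(b) For $(u,h)\in\mathcal U_i$, call a vertex $y$ of $Y_i$ *tight* if $\langle u,y\rangle=h$. For $c\in\Omega$, put

$$\Gamma_{u,h}(c):=\min\Big\{\frac{\pi_i(y)}{h-\langle u,y\rangle}:\ y\text{ is a vertex of }Y_i\text{ that is not tight}\Big\},$$

with $\min\emptyset=+\infty$. Regard $u$ as a cost vector supported on block $i$. We claim that, for $s\ge0$,

$$c\in\Omega,\ \ \Gamma_{u,h}(c)>s\quad\Longleftrightarrow\quad c+su\in\Omega,\ \ \Gamma_{u,h}(c+su)>0, \tag{3.5}$$

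and that $x^*(c)=x^*(c+su)$ when these conditions hold.

To see this, let $U$ be the open set of those $x$ at which, for the costs $c$, the price of every non-tight vertex $y$ exceeds the least price of a tight vertex by more than $s(h-\langle u,y\rangle)$. Passing from $c$ to $c+su$ changes the price of $y$ by $sh-s(h-\langle u,y\rangle)$. Thus the left side of (3.5) says that the problem with costs $c$ has a unique solution and that it lies in $U$. The right side says the same for the costs $c+su$. On $U$ only tight vertices are optimal for either cost vector, so the two objective functions differ there by a constant. A strict local minimizer of a convex function on $X$ is its unique global minimizer, and the claim follows.

Now take inequalities $(u_1,h_1),\dots,(u_k,h_k)$ from $k$ distinct blocks $i_1,\dots,i_k$. Write $\Gamma_l:=\Gamma_{u_l,h_l}$, and let $E:=\{c\in\Omega:\Gamma_l(c)>0\ \forall l\}$. A translation as in (3.5) changes neither $x^*$ nor the reduced costs in other blocks. Applying (3.5) one block at a time, we obtain, for $s_1,\dots,s_k\ge0$,

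$$\{c\in\Omega:\Gamma_l(c)>s_l\ \forall l\}=\Big\{c:\ c+\sum_ls_lu_l\in E\Big\}.$$

By inclusion and exclusion, followed by (3.4),

$$\begin{aligned}\mathbb P(c\in\Omega,\ 0<\Gamma_l\le s\ \forall l)&=\int_E\ \prod_{l=1}^k\big[q_{i_l}(c_{i_l})-q_{i_l}(c_{i_l}-su_l)\big]\prod_{i\notin\{i_1,\dots,i_k\}}q_i(c_i)\,dc\\&\le\prod_{l=1}^k\frac{2s\|u_l\|_1}{\sigma_c}.\end{aligned} \tag{3.6}$$

Suppose that a vertex $y$ of $Y_i$ has $0<\pi_i(y)\le s$. It lies outside the face $F_i(x^*)$, so some $(u,h)\in\mathcal U_i$ is tight on that face and not at $y$. Tightness on the face gives $\Gamma_{u,h}>0$. Integrality gives $h-\langle u,y\rangle\ge1$, so $\Gamma_{u,h}\le s$. Summing (3.6) over all choices of blocks and inequalities, we get

$$\mathbb P(c\in\Omega,\ Z(s)\ge k)\le\binom mk\Big(\frac{2sd}{\sigma_c}\Big)^k\le\Big(\frac{2e\,mds}{k\sigma_c}\Big)^k.$$

For $s=2k\tau$ the right side is $(e\eta/16)^k$, and the sum of these numbers over $k\ge1$ is less than $\eta/4$. Outside the corresponding events, $Z(2k\tau)\le k-1$ for all $k\ge1$. Taking $k=\lceil r/\tau\rceil$ gives (b).

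(c) Let $a^j$ be the $j$th row of $(A_1,\dots,A_m)$. Replacing $c$ by $c+\tau a^j$ replaces $f(x)$ by $f(x+\tau e_j)-\tau b_j$. The same argument on strict local minimizers shows that

$$c\in\Omega,\ \ x_j^*(c)>\tau\quad\Longleftrightarrow\quad c+\tau a^j\in\Omega,\ \ x_j^*(c+\tau a^j)>0.$$

By (3.4) for $q$, we have $\mathbb P(c\in\Omega,\ 0<x_j^*\le\tau)\le2\tau\|a^j\|_1/\sigma_c$. Since $\sum_j\|a^j\|_1\le md$, assertion (c) fails with probability at most $\eta/32$. The total failure probability is less than $\eta/2$. □

The following theorem is the basis of the rates in Subsections 3.2 and 3.3.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. With probability at least $1-\eta$, either (1.2) is infeasible, or (1.1) has a unique solution $x^*$, $\|x^*\|\le D$, no coordinate of $x^*$ lies in $(0,\tau]$, and the following hold for every $r>0$.*

(i) *Fewer than $n+r/\tau$ blocks satisfy $\mu_i(x^*)\le2r$.*

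(ii) *Any two subgradients of $f$ at points of $B(x^*,r)$ are at distance at most $2W(r)$.*

(iii) *If $x\in X$ and $\|x-x^*\|=r$, then $f(x)-f^*\ge rW(r)/\kappa$.*

*Proof.* Suppose that (1.2) is feasible and that the conclusions of Lemmas 3.2 and 3.3 hold. Assertion (i) follows from (a) and (b). By (i) and Proposition 2.1, all but at most $W(r)$ of the faces $F_i$ are constant singletons on $B(x^*,r)$. Hence (2.1) gives (ii).

For $r\ge D$, assertion (iii) follows from (3.3), because $W\le m$ and $D\le\kappa$. For $\tau\le r\le D$ we have $W(r)\le2nr/\tau$, and (3.3) gives

$$f(x)-f^*\ge\frac{mr^2}{D^2}\ge\frac{m\tau}{2nD^2}\,rW(r)=\frac{rW(r)}\kappa.$$

Finally, let $r<\tau$ and put $x':=x^*+(\tau/r)(x-x^*)$. By (c), $x'\in X$. By (b), $Z(2\tau)=0$, so no vertex with a positive reduced cost is optimal anywhere in $B(x^*,\tau)$. On this ball, $f-f^*$ is therefore positively homogeneous about $x^*$. Applying the preceding case to $x'$, we obtain

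$$f(x)-f^*=\frac r\tau\big(f(x')-f^*\big)\ge\frac{rW(\tau)}\kappa\ge\frac{rW(r)}\kappa.\qquad\square$$

We call a feasible instance *well-conditioned* if it satisfies the scaling in Assumption 3.1 and has the properties listed in Theorem 3.1.

### 3.2 Rates for Algorithms 3.1 and 3.2

**Lemma 3.4.** *Let the instance be well-conditioned, $x\in X$ and $f^*\le f_{lev}<f(x)$. Then the level step from $x$ exists. With $r:=\|x-x^*\|$ and $r_+:=\|x^+-x^*\|$, we have*

$$r_+\le r\qquad\text{and}\qquad f(x^+)-f_{lev}\le2rW(r). \tag{3.7}$$

*If $f(x^+)-f^*\le a\,(f(x^+)-f_{lev})$ for some $a\ge1$, then*

$$r_+^2\le\Big(1-\frac1{5a^2\kappa^2}\Big)r^2. \tag{3.8}$$

*Proof.* The left side of (3.1) is continuous in $\alpha$ and equals $f(x)$ at $\alpha=0$. If $g$ has a negative entry, it tends to $-\infty$. Otherwise, for large $\alpha$ it equals

$$f(x)-\langle g,x\rangle\le f(x)+\langle g,x^*-x\rangle\le f^*.$$

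In both cases (3.1) has a solution.

Put $h:=\|x^+-x\|$. By (3.1), $\langle g,x^+-x^*\rangle\ge f_{lev}-f^*\ge0$, and so Proposition 2.3(i) gives

$$r_+^2\le r^2-h^2. \tag{3.9}$$

In particular $x^+\in B(x^*,r)$ and $h\le r$. For $g^+\in\partial f(x^+)$, Theorem 3.1(ii) gives

$$f(x^+)-f_{lev}=f(x^+)-f(x)-\langle g,x^+-x\rangle\le\langle g^+-g,x^+-x\rangle\le2W(r)h. \tag{3.10}$$

This proves (3.7).

For (3.8), put $\zeta:=r_+^2/r^2$. There is nothing to prove if $\zeta<0.9$. Otherwise, Theorem 3.1(iii) and (3.10) give $r_+W(r_+)\le2a\kappa W(r)h$. Since $W(r_+)\ge(r_+/r)W(r)$, we get $h\ge\zeta r/(2a\kappa)$. By (3.9),

$$\zeta\le1-\frac{\zeta^2}{4a^2\kappa^2}\le1-\frac1{5a^2\kappa^2}.\qquad\square$$

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. With probability at least $1-\eta$, either (1.2) is infeasible, or every sequence generated by Algorithm 3.1 satisfies, for all $k$,*

$$\|x^{k+1}-x^*\|^2\le\Big(1-\frac1{5\kappa^2}\Big)\|x^k-x^*\|^2,\qquad f(x^{k+1})-f^*\le2m\,e^{-k/(10\kappa^2)}\|x^0-x^*\|,$$

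*where $x^*$ is the unique solution and $\|x^*\|\le D$. Once $\|x^k-x^*\|\le\tau$, the vertices $y_i(x^k)$ agree with every solution of (1.2) in all but at most $n$ blocks.*

*Proof.* By Theorem 3.1, we may assume that the instance is well-conditioned. The two estimates are trivial if $f(x^k)=f^*$. Otherwise they follow from Lemma 3.4 with $a=1$, together with $W\le m$. The last assertion follows from Theorem 3.1(i) with $r=\tau$ and from Propositions 2.1 and 2.2. □

**Remark 3.1.** If all coordinates of $x^*$ are positive, the unmodified step size $(f(x^k)-f^*)/\|g^k\|^2$ also contracts at this rate. In that case $0\in\partial f(x^*)$, so $\|g^k\|\le2W(r)$ with $r=\|x^k-x^*\|$. The usual inequality for Polyak's step and Theorem 3.1(iii) then give

$$\|x^{k+1}-x^*\|^2\le r^2-\frac{(f(x^k)-f^*)^2}{\|g^k\|^2}\le\Big(1-\frac1{4\kappa^2}\Big)r^2.$$

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. With probability at least $1-\eta$, either (1.2) is infeasible, or for every $\varepsilon\in(0,1)$ Algorithm 3.2 reaches $f_{rec}-f^*\le\varepsilon m$ within*

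$$400\,\kappa^2\ln(8\kappa)\,\lceil\log_{4/3}(2/\varepsilon)\rceil$$

*level steps.*

*Proof.* Let the instance be well-conditioned. Put $T^*:=100\kappa^2\ln(8\kappa)$, and consider the first round in which $T\ge T^*$. We show by induction that $f_{rec}-f^*\le\delta_l$ after $l$ executions of Step 2 in this round. For $l=0$ this follows from $f(0)\le m$ and $f^*\ge-m$.

Assume the bound for $l$, and consider the next execution of Step 2. If $f_{lev}<f^*$, the record gap is already less than $\delta_l/2$. Otherwise $0\le f_{lev}-f^*\le\delta_l/2$, and it is enough to show that a point with $f\le f_{lev}+\delta_l/4$ is reached.

Suppose that none is. By Lemma 3.4, all $T$ steps are then taken. Denote the points by $x^0,\dots,x^T$ and their distances to $x^*$ by $r_0,\dots,r_T$. Since $f(x^t)-f_{lev}>\delta_l/4$, we have $f(x^t)-f^*\le3(f(x^t)-f_{lev})$. Thus (3.8) applies with $a=3$, and $r_t\le r_0e^{-t/(90\kappa^2)}$. Because $x^0$ is the record point, Theorem 3.1(iii) gives $r_0W(r_0)\le\kappa\delta_l$. By (3.7),

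$$\frac{\delta_l}4<f(x^T)-f_{lev}\le2r_{T-1}W(r_0)\le2\kappa\delta_l\,e^{-(T-1)/(90\kappa^2)}.$$

This contradicts $T\ge T^*$ and completes the induction.

The round therefore ends with $f_{rec}-f^*\le\delta_L\le\varepsilon m$. The values of $T$ used up to then sum to less than $4T^*$, and each is used $L$ times. □

### 3.3 Rate for Algorithm 3.3

Each iteration of the first two algorithms solves all $m$ blocks. For the incremental algorithm, $m$ and $\kappa^2$ enter the total cost as a sum instead of a product.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, and suppose that block solves return margins. Let $\varepsilon\in(0,1)$, $\theta\in(0,1]$ and $S:=\lceil\log_2(1/\varepsilon)\rceil$. Run Algorithm 3.3 with*

$$R_0=D,\qquad \bar R=\frac{\theta m\tau}6,\qquad T=\Big\lceil\Big(\frac{192\kappa}\theta\Big)^2\ln\frac{3S}\eta\Big\rceil.$$

*On every well-conditioned instance, with probability at least $1-\eta$ over the random draws, $f(z^S)-f^*\le\varepsilon m$ and $z^S$ is obtained after at most*

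$$(1+\theta)m+S(n+T)$$

*block solves. The term $S(n+T)$ does not depend on $m$.*

*Proof.* Since $\|z^{l+1}-z^l\|\le R_l$, the balls $B(z^l,2R_l)$ are nested. By Proposition 2.1, a block removed at stage $l$ keeps its unique optimal vertex on $X_l$ and on all later sets $X_{l'}$. By (2.1), the conditional mean $g_t$ of $\hat g_t$ given the past is therefore a subgradient of $f$ at $\varphi_t$. Moreover, $\hat g_t$ and all subgradients of $f$ on $X_l$ lie in $B(w,M)$.

We have $\|z^0-x^*\|\le R_0$. Suppose that $\|z^l-x^*\|\le R:=R_l$, so that $x^*\in X_l$. We first bound $M$. If $R\le\bar R$, every block left in $I$ has $\mu_i(x^*)\le6R$ by Proposition 2.1. Theorem 3.1(i) then gives

$$|I|\le W(3R)\le6W(R/2). \tag{3.11}$$

If $R>\bar R$, then $W(R/2)\ge\theta m/12$. In both cases,

$$M\le12W(R/2)/\theta. \tag{3.12}$$

Put $h_t:=\|\varphi_{t+1}-\varphi_t\|$ and $\xi_t:=\langle g_t-\hat g_t,\varphi_t-x^*\rangle$. For $g'\in\partial f(\varphi_{t+1})$, convexity and Proposition 2.3(i) give

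$$\begin{aligned}f(\varphi_{t+1})-f^*&\le\langle g',\varphi_{t+1}-\varphi_t\rangle+\langle g_t,\varphi_t-x^*\rangle\\&\le\langle\hat g_t,\varphi_{t+1}-x^*\rangle+2Mh_t+\xi_t\\&\le\frac{\|\varphi_t-x^*\|^2-\|\varphi_{t+1}-x^*\|^2}{2\alpha}+2\alpha M^2+\xi_t.\end{aligned}$$

The last line uses $2Mh_t-h_t^2/(2\alpha)\le2\alpha M^2$. The $\xi_t$ are martingale differences with $|\xi_t|\le4MR$. Let $\lambda:=\ln(3S/\eta)\ge1$. We average over $t$ and use Proposition 2.3(iii) and (3.12). With conditional probability at least $1-\eta/S$,

$$f(z^{l+1})-f^*\le\frac{2MR}{\sqrt T}+4MR\sqrt{\frac{2\lambda}T}\le8MR\sqrt{\frac\lambda T}\le\frac{(R/2)\,W(R/2)}\kappa. \tag{3.13}$$

As $rW(r)$ is strictly increasing, (3.13) and Theorem 3.1(iii) imply $\|z^{l+1}-x^*\|\le R_{l+1}$. By induction and the union bound, (3.13) holds at all $S$ stages with probability at least $1-\eta$. In that case $f(z^S)-f^*\le2^{-S}Dm/\kappa\le\varepsilon m$.

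It remains to count the solves. Step 2 uses at most $ST$ in total. The first stage with $R_l\le\bar R$, if there is one, uses $m$ in Step 1. By (3.11), all later executions of Step 1 together use at most

$$\sum_{l<S,\ R_l\le\bar R}\Big(n+\frac{3R_l}\tau\Big)\le Sn+\frac{6\bar R}\tau=Sn+\theta m.\qquad\square$$

### 3.4 Arbitrary 0–1 blocks

Knapsack and spanning tree polytopes can have exponentially many facets, which makes $d$ large in Assumption 3.2. That assumption is needed only close to the solution.

**Theorem 3.5.** *Let Assumption 3.1 hold, and let each $Y_i$ be the convex hull of an arbitrary nonempty subset of $\{0,1\}^d$. Put $K:=\lceil n\log_2(3D/\tau)+\log_2(4/\eta)\rceil$. With probability at least $1-\eta$, either (1.2) is infeasible, or (1.1) has a unique solution $x^*$, $\|x^*\|\le D$, and every sequence generated by Algorithm 3.1 satisfies*

$$f(x^{k+1})-f^*\le\max\Big\{2m\,e^{-k/(10\kappa^2)}\|x^0-x^*\|,\ \frac{K^2}{16m}\Big\}\qquad\forall k.$$

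*Proof.* For fixed $z$, the isolation argument of [18] gives $\mathbb P(\mu_i(z)\le s)\le2ds/\sigma_c$. Indeed, if $\mu_i(z)\le s$, the two best vertices differ in some coordinate $j$. The least prices among vertices with $y_j=0$ and with $y_j=1$ then differ by at most $s$. Given the other costs, this confines $c_{ij}$ to an interval of length $2s$.

The blocks are independent. Hence, for an integer $p\ge1$, the probability that at least $p$ blocks satisfy $\mu_i(z)\le4p\tau$ is at most

$$\binom mp\Big(\frac{p\eta}{8m}\Big)^p\le2^{-p}.$$

Choose a $\tau$-net of $B(0,D)$ with at most $(3D/\tau)^n$ points. The union of these events over all net points and all $p\ge K$ has probability at most $\eta/2$. Suppose that none of them occurs, that (1.2) is feasible, and that the conclusion of Lemma 3.2 holds.

Let $z$ be a net point within $\tau$ of $x^*$. Let $r\ge K\tau$ and $p:=\lceil r/\tau\rceil$. By Proposition 2.1, $\mu_i(x^*)\le2r$ implies $\mu_i(z)\le4p\tau$. So at most $p-1<r/\tau$ blocks satisfy $\mu_i(x^*)\le2r$. The proof of Theorem 3.1 now gives its assertions (ii) and (iii) for all $r\ge K\tau$.

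In the proof of Lemma 3.4, the existence of the step and (3.9) use neither assertion. The contraction (3.8) uses (ii) at radius $r$ and (iii) at radius $r_+$, so it holds whenever $r_+\ge K\tau$. Consequently,

$$\|x^k-x^*\|\le\bar r:=\max\big\{K\tau,\ e^{-k/(10\kappa^2)}\|x^0-x^*\|\big\}.$$

Using (ii) at radius $\bar r$ in (3.10), we obtain $f(x^{k+1})-f^*\le2\bar rW(\bar r)$. The result follows from $W\le m$ and from $2K\tau\,W(K\tau)\le4K^2\tau\le K^2/(16m)$, where we used $K\ge n$. □

## 4 The assignment problem and two counterexamples

In the assignment problem of [1, 5], job $i$ costs $a_{ij}$ and takes time $p_{ij}$ on machine $j$, and machine $j$ is available for time $t_j$. Its relaxation is (1.2) with

$$Y_i=\Big\{y\in\mathbb R^n_+:\sum_jy_j=1\Big\},\qquad A_i=\operatorname{diag}(p_{i1},\dots,p_{in}),\qquad c_i=(a_{ij})_j,\qquad b=(t_j)_j.$$

The margin of a job is the difference between the two smallest numbers $a_{ij}+x_jp_{ij}$, so it is available at no real extra cost.

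**Corollary 4.1.** *Let the $p_{ij}\in[0,1]$ be arbitrary, and let $\sigma\in(0,1]$. Let the $a_{ij}$ and the $t_j/m$ be independent, each uniform on its own arbitrary subinterval of $[0,1]$ of length $\sigma$. Then Theorems 3.1–3.4 apply with $\kappa=2^{21}n^4/(\sigma\eta)^3$, for every number $m$ of jobs.*

*Proof.* Assumptions 3.1 and 3.2 hold with $\sigma_b=\sigma_c=\sigma$ and $d=n$. □

The rule (1.4) behaves differently on the same instances, even with the exact optimal value as its level. Recall that a cycle of the incremental algorithm of [1, 5] starts at $\varphi_0=x^k$, sets $\varphi_i=P_X(\varphi_{i-1}-\alpha_kg_i)$ with $g_i\in\partial f_i(\varphi_{i-1})$, and ends at $x^{k+1}=\varphi_m$. The constant $C$ satisfies $\sum_i\|g_i\|\le C$.

**Proposition 4.1.** *Let the instance be well-conditioned, let all coordinates of $x^*$ be positive, and let $C\ge4n$. If $r:=\|x^k-x^*\|\le\tau/2$, then a cycle with the step size (1.4) and $f^*\le f_{lev}\le f(x^k)$ satisfies*

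$$\|x^{k+1}-x^*\|\ge\Big(1-\frac{8n^2}{C^2}\Big)r.$$

*Proof.* We have $B(x^*,\tau)\subset X$ and $0\in\partial f(x^*)$. All but at most $n$ of the $f_i$ have a constant gradient on this ball. Hence any sum of subgradients of $f_1,\dots,f_m$, taken at arbitrary points of the ball, has norm at most $2n$.

It follows that $f(x^k)-f^*\le2nr$, so $\alpha_k\le4nr/C^2$ and $\alpha_kC\le r$. The subiterations therefore stay in the ball, and the projections are inactive. Thus $\|x^{k+1}-x^k\|=\alpha_k\|\sum_ig_i\|\le8n^2r/C^2$. □

For the assignment problem with $n\ge2$ and positive capacities, the subgradient of $f_i$ given by a vertex has norm at least $\min_jt_j/m$. Hence $C\ge\min_jt_j$. When the capacities are proportional to $m$, the factor in Proposition 4.1 is $1-O(m^{-2})$, whereas the factor in Theorem 3.2 is constant.

We finally show that both perturbations are needed.

**Example 4.1.** *(random costs do not suffice, for any step sizes)* Let $m=1$, $n=2$, $b=0$ and $0<\omega\le1/4$. Let $Y_1$ be the standard simplex in $\mathbb R^4$, and let the four costs $a_1,\dots,a_4$ be any numbers in $[-1,1]$. Write $s=x_1+x_2$ and $t=x_1-x_2$, and choose the columns of $A_1$ so that

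$$4f(x)=\max\{\omega s+t-4a_1,\ \ \omega s-t-4a_2,\ \ -2\omega s+2t-4a_3,\ \ -2\omega s-2t-4a_4\}.$$

The scaling conditions and Assumption 3.2 hold with $d=4$. The midpoint of the first two vertices is feasible for (1.2). Run (1.3) from $x^0=(32/\omega,32/\omega)$, with the subgradients given by optimal vertices and with arbitrary $\alpha_k\ge0$. We claim that

$$f(x^k)-f^*\ge2\qquad\forall k\le1/(16\omega^2).$$

Put $\Phi:=s+\omega|t|$. On $X$ we have $s\le\Phi\le2s$. Projection onto $X$ only raises coordinates, so it does not decrease $\Phi$.

A step along one of the last two pieces changes $(s,t)$ by $(\omega\lambda,\pm\lambda)$ for some $\lambda\ge0$, and does not decrease $\Phi$ either. A step along one of the first two pieces changes $(s,t)$ by $(-\omega\lambda,\pm\lambda)$, and decreases $\Phi$ by at most $2\omega|t|$. These two pieces are active only when $|t|\le3\omega s+8$.

While $\omega\Phi\ge32$, we have $\omega s\ge16$, and so each step leaves at least a fraction $1-8\omega^2$ of $\Phi$. Initially $\omega\Phi=64$. Hence $\omega\Phi\ge32$ for all $k\le1/(16\omega^2)$. At these iterates $f\ge\omega s/4-1\ge3$, while $f^*\le f(0)\le1$. This proves the claim.

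For $\omega=2^{-p}$ and zero costs, the data and the initial point have $O(p)$ bits, so the number of iterations is exponential in the input size.

**Example 4.2.** *(random capacities do not suffice)* Let $n=2$, $m\ge2$, $Y_i=[0,1]^2$, $A_i=\operatorname{diag}(\frac12,\frac12)$ and $c_i=-\frac12(i/m,1/2)$. Let $\beta$ be uniform on $[1/8,3/8]^2$. Then

$$f(x)=\langle b,x\rangle+\frac12\sum_{i=1}^m\max\Big\{\frac im-x_1,0\Big\}+\frac m2\max\Big\{\frac12-x_2,0\Big\}.$$

Almost surely $x^*=(i^*/m,1/2)$ for some $i^*\ge1$. Suppose that ties in the second variable are broken in the same way in all blocks. At distance less than $1/m$ from $x^*$, the resulting subgradients satisfy $|g_1|\le1/2$ and $|g_2|\ge m/8$.

Start Algorithm 3.1 at $x^*+(r,0)$ with $0<r<1/m$. The iterates stay in $B(x^*,r)\subset X$, and the projection is inactive. Each step changes $x_1$ by

$$\frac{(f(x^k)-f^*)\,|g_1|}{\|g\|^2}\le\frac{r|g_1|}{\|g\|}\le\frac{4r}m.$$

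So at least $m/8$ steps are needed to halve the distance to $x^*$.

## 5 Conclusions

For bounded data and integral blocks with short descriptions, randomly perturbing the costs and the capacities per block makes the Lagrangian dual well-conditioned at every scale, with high probability and for any constraint matrix. Dynamic step sizes then give linear convergence at a rate independent of the number of components. An incremental algorithm that uses margins needs little more than one pass over the blocks when $m$ is large.

The constants and exponents in $\kappa$ have not been optimized, and they are far too large to predict the iteration counts reported in [1]. The bounds hold with probability $1-\eta$ and not in expectation. They also require continuously distributed costs and capacities. Determining the true dependence on $n$, $\sigma_b$ and $\sigma_c$ remains open.
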